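# Regularity of Symmetric Log-Concave Distributions for Constrained and Redescending *M*-Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equations defining a redescending *M*-functional of multivariate location and scatter can have many solutions. Kent and Tyler counted them for certain elliptical distributions, where only a scale parameter is unknown. We count them for centrally symmetric log-concave distributions in any dimension, where the shape of a solution is also unknown. We use a class of smooth, decreasing, log-concave weight functions which includes the exponential weight and, when the mode is unique, the biweight. There are zero, one or two solutions according as the tuning constant is below, at or above a threshold, and at most one is a local minimum. The proof rests on a matrix version of the (B)-theorem of convex geometry: the weighted second moment matrix is concave with respect to the matrix geometric mean.

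*Key words and phrases.* (B)-theorem, log-concavity, *M*-estimates, matrix geometric mean.

## 1. Introduction and summary

Let $\rho$ be nondecreasing on $[0,\infty)$ with $\rho(0)=0$ and $\rho(\infty)=1$, and let $X$ have distribution $F$ on $\mathbb R^p$. The constrained *M*-functional of Kent and Tyler (1996) minimizes

$$L(\mu,\Sigma)=cE\{\rho(S)\}+\tfrac12\log\det\Sigma,\qquad S=(X-\mu)^T\Sigma^{-1}(X-\mu),\tag{1.1}$$

subject to $E\{\rho(S)\}\le\varepsilon$. Here $c>0$ and $0<\varepsilon<1$ are given, and $\Sigma$ is positive definite. With $u=2\rho'$, the critical points of $L$ are the solutions of the redescending *M*-equations

$$E\{u(S)(X-\mu)\}=0,\qquad \Sigma=cE\{u(S)(X-\mu)(X-\mu)^T\}.\tag{1.2}$$

The standard examples are the exponentially weighted function $\rho(s)=1-e^{-s}$ and the biweight function $\rho(s)=1-(1-s)_+^3$.

With enough symmetry and unimodality, the constrained minimizer is known up to a scale factor; see Davies (1987) and Tatsuoka and Tyler (2000). Kent and Tyler (2001) studied the remaining one-dimensional problem, and called a distribution regular if that problem has the simplest possible pattern of critical points. They proved regularity for the exponential weight when the squared radius is a convolution power, of order at least one, of a law in Bondesson's class. For the biweight they reported it at the normal distribution. For elliptical distributions they also showed that $L$ has no further critical points.

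Their notion can be formulated without reference to a known shape.

**Definition 1.1.** The distribution $F$ is *fully regular* with respect to $\rho$ if there is a $c_0>0$ such that, on the whole parameter space:

(a) $L$ has no critical point when $c<c_0$.

(b) $L$ has exactly one critical point when $c=c_0$, and it is not a local extremum.

(c) $L$ has exactly two critical points when $c>c_0$, a local minimum and a saddlepoint.

We ask whether convexity can take the place of elliptical symmetry. Is every centrally symmetric log-concave distribution fully regular? Section 2 shows that it is for the exponential weight, and for the biweight whenever the mode is unique.

The closest results come from convex geometry. The (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004), extended to radial weights by Cordero-Erausquin and Rotem (2023), says in our setting that $E\{1-\rho(S)\}$ is log-concave along geodesics of positive definite matrices when $\mu$ is the center of symmetry. Bobkov (2011) and Artstein-Avidan and Katzin (2018) related such statements to the best ellipsoid of a given volume. Recent Gaussian extensions are given by Paouris and Pathak (2026), Ammari (2026) and Milman, Nakamura and Tsuji (2026).

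These scalar inequalities do not count the solutions of (1.2). They show that the largest value of $E\{1-\rho(S)\}$ at a given $\log\det\Sigma$ is log-concave in that variable. Regularity requires the *derivative* of this function to be unimodal, which is a third-order property.

We obtain it from an inequality for $M(\Sigma)=E\{u(X^T\Sigma^{-1}X)XX^T\}$. If $X$ has an even log-concave density and $u$ is nonincreasing and log-concave, then

$$M(\Sigma_0\#\Sigma_1)\ \ge\ M(\Sigma_0)\#M(\Sigma_1),$$

where $\#$ is the matrix geometric mean. Inequalities between matrices always refer to the positive semidefinite order. This result, proved in Section 3, appears to be new even for the exponential weight. Section 4 shows that for $c\ne c_0$ the count of solutions persists in large samples, with no restriction to a compact parameter set.

## 2. The main regularity theorem

We use the following conditions.

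1. $F$ has a log-concave density $f$ which is symmetric about a point, taken to be $0$.
2. $u$ is log-concave and continuously differentiable on $[0,\infty)$, with $u'(0)<0$. On the interval $\{u>0\}=[0,s^*)$, where $s^*\le\infty$, it is infinitely differentiable and $u'$, $u''$ are bounded.
3. Either $s^*=\infty$, or $f$ attains its maximum only at $0$.

Both standard examples satisfy condition 2.

**Theorem 2.1.** *Under conditions 1–3, $F$ is fully regular with respect to $\rho$, for every $p\ge1$. All critical points have $\mu=0$. For $c>c_0$, the Hessian of $L$ is positive definite at the local minimum, and is nonsingular with exactly one negative eigenvalue at the saddlepoint.*

Write

$$g=1-\rho,\qquad \Theta(\mu,\Sigma)=E\{g(S)\},\qquad\theta(\Sigma)=\Theta(0,\Sigma).$$

The distribution $F$ has moments of all orders and $P(S=s^*)=0$, so $\Theta$ is of class $C^3$ and $M$ is of class $C^2$. A *geodesic* is a curve $\Sigma_s=\Sigma^{1/2}e^{sH}\Sigma^{1/2}$ with $H\neq0$ symmetric. The proof uses three properties, which are established in Section 3.

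**(P1)** For each $\Sigma$, the function $\Theta(\cdot,\Sigma)$ is even and log-concave, with negative definite Hessian at $0$.

**(P2)** Along every geodesic, $\log\theta(\Sigma_s)$ has a strictly negative second derivative.

**(P3)** Along every geodesic, $M_s=M(\Sigma_s)$ satisfies $M_s''\le M_s'M_s^{-1}M_s'$. The difference is definite if $H$ is nonsingular.

**Proof of Theorem 2.1.** At a solution of (1.2) we have $E\{u(S)\}>0$, and so $\Theta>0$. By (P1), $\mu=0$. Conversely, the first equation in (1.2) always holds at $\mu=0$. It remains to count the solutions of $\Sigma=cM(\Sigma)$.

*Reduction to a curve.* Let $\mathscr P_t=\{\Sigma:\log\det\Sigma=t\}$. Hyperplanes have probability zero, so $\theta(\Sigma)\to0$ as the smallest eigenvalue of $\Sigma$ tends to $0$. Hence $\theta$ has a maximum on $\mathscr P_t$. Any two points of $\mathscr P_t$ are joined by a geodesic within $\mathscr P_t$. By (P2), the maximizer $\Sigma(t)$ is therefore the only critical point of $\theta$ on $\mathscr P_t$, and it is nondegenerate. It is $C^2$ in $t$ by the implicit function theorem.

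Since $d\theta=\frac12\operatorname{tr}(\Sigma^{-1}M\Sigma^{-1}d\Sigma)$, the points $\Sigma(t)$ are exactly those at which $M(\Sigma)$ is proportional to $\Sigma$. Write

$$M(\Sigma(t))=\psi(t)\Sigma(t),\qquad\psi(t)>0,\tag{2.1}$$

and $l(t)=L(0,\Sigma(t))$. Then

$$\frac{d}{dt}\theta(\Sigma(t))=\tfrac12\psi(t),\qquad l'(t)=\tfrac12\{1-c\psi(t)\}.\tag{2.2}$$

The critical points of $L$ correspond to the roots of $\psi(t)=1/c$. We claim that

$$\psi'(t)=0\quad\Longrightarrow\quad\psi''(t)<0.\tag{2.3}$$

*The tangent is positive definite.* Suppose $\psi'(t)=0$. A linear transformation of $X$ only shifts the argument of $\psi$, so assume $\Sigma(t)=I$. Put $H=\Sigma'(t)$, which has trace $1$. The derivative of $M$ at $I$ is the operator

$$T(K)=E\{-u'(|X|^2)(X^TKX)XX^T\}$$

on symmetric matrices, which is self-adjoint for the trace inner product. Differentiating (2.1) gives $T(H)=\psi H$. Thus $H$ lies in the kernel of the quadratic form

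$$R(K)=\psi\operatorname{tr}K^2-E\{-u'(|X|^2)(X^TKX)^2\}.$$

The first two derivatives of $\theta(e^{sK})$ at $0$ are $\frac12\psi\operatorname{tr}K$ and $-\frac12R(K)$. By (P2), $R$ is positive definite on matrices of trace zero. Hence $R(K)=R(K-(\operatorname{tr}K)H)\ge0$, with equality only for multiples of $H$.

Let $|H|=(H^2)^{1/2}$. Since $|y^THy|\le y^T|H|y$, we have $R(|H|)\le R(H)=0$. So $|H|$ is a multiple of $H$, and $H\ge0$. As $-u'>0$ near $0$, it follows that $H=T(H)/\psi>0$.

*Proof of (2.3).* Differentiating (2.1) twice gives

$$D^2M(H,H)+T(\Sigma'')=\psi''I+\psi\Sigma''.$$

Property (P3), applied to $e^{sH}$, gives

$$D^2M(H,H)+T(H^2)<\psi H^2.$$

Therefore $\psi''I<T(K)-\psi K$, where $K=\Sigma''-H^2$. Take the trace inner product with $H>0$. The right side gives zero, because $T$ is self-adjoint and $T(H)=\psi H$. Thus $\psi''<0$.

*The count.* By (2.2), the positive function $\psi$ is integrable over $\mathbb R$. It cannot be monotone, so it has a stationary point $t_0$. By (2.3) there is only one, with $\psi'>0$ to its left and $\psi'<0$ to its right. Integrability now gives $\psi(\pm\infty)=0$. With $c_0=1/\psi(t_0)$, the equation $\psi=1/c$ has the required number of roots. For $c=c_0$ the function $l$ is strictly increasing, so the critical point is not an extremum.

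For $c>c_0$, let the roots be $t_-<t_+$. At either point the Hessian of $L$ is positive definite in $\mu$ by (P1), and the mixed derivatives in $\mu$ and $\Sigma$ vanish by symmetry. It is positive definite along $\mathscr P_t$ by (P2). The Schur complement in the remaining direction is $l''=-c\psi'/2$, which is negative at $t_-$ and positive at $t_+$. ∎

**Comments.**

1. *The constrained functional is unique for all but at most one value of $c$.* The function $\theta(\Sigma(t))$ increases from $0$ to $1$. So the constrained problem is to minimize $l$ over $t\ge t_\varepsilon$, where $\theta(\Sigma(t_\varepsilon))=1-\varepsilon$. Now $l$ is strictly concave before $t_0$, strictly convex after it, and tends to infinity as $t\to\infty$. A tie therefore requires $t_\varepsilon<t_0$ and $\min_{t\ge t_0}l(t)-l(t_\varepsilon)=0$. The left side of this equation is strictly decreasing in $c$.

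2. *The two solutions are ordered.* The map $\Sigma\mapsto cM(\Sigma)$ preserves order and is bounded above by $cu(0)E(XX^T)$. Its iterates from that matrix decrease and remain above every fixed point. For $c>c_0$ they therefore converge to $\Sigma(t_+)$, and $\Sigma(t_-)\le\Sigma(t_+)$.

3. *Examples.* The exponential weight covers the uniform distribution on any symmetric convex body. Both standard weights cover $X=Y_1-Y_2$, where $Y_1,Y_2$ are independent with a common log-concave density, which may be skewed. Condition 3 then follows from the Cauchy–Schwarz inequality. Thus the theorem applies to the symmetrized functional at every log-concave density.

4. *Limits of the result.* Condition 3 cannot simply be omitted. If $s^*<\infty$ and $f$ is constant near $0$, then for large $c$ a continuum of small ellipsoids inside the flat region solves (1.2). Log-concavity cannot be replaced by unimodality, as the normal mixture in Kent and Tyler (2001, Section 2) shows. The theorem does not cover their long-tailed examples, and we do not know whether it holds without central symmetry.

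## 3. Concavity of the weighted moments

For $0\le s\le1$, let

$$\Sigma_0\#_s\Sigma_1=\Sigma_0^{1/2}(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})^s\Sigma_0^{1/2}$$

be the geodesic from $\Sigma_0$ to $\Sigma_1$. Its midpoint is $\Sigma_0\#\Sigma_1$.

**Proposition 3.1.** *Under conditions 1–3, properties (P1) and (P2) hold, and $M(\Sigma)<\theta(\Sigma)\Sigma$ for every $\Sigma$.*

**Theorem 3.2.** (a) *Under conditions 1–3, property (P3) holds.*

(b) *Assume only condition 1, and let $u:[0,\infty)\to[0,\infty)$ be nonincreasing, log-concave and positive near $0$. Then*

$$M(\Sigma_0\#_s\Sigma_1)\ge M(\Sigma_0)\#_sM(\Sigma_1),\qquad0\le s\le1.\tag{3.1}$$

**Comments.**

1. Apart from strictness, Proposition 3.1 follows from the results of Prékopa (1973) and Cordero-Erausquin and Rotem (2023). The main new step is Theorem 3.2.

2. For $u=1_{[0,1]}$ and $F$ uniform on a symmetric convex body $K$, (3.1) compares the inertia matrices of the intersections of $K$ with three ellipsoids. Equality holds when the ellipsoids lie in $K$, since then $M(\Sigma)\propto(\det\Sigma)^{1/2}\Sigma$.

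3. Inequality (3.1) contains the scalar (B)-theorem for these weights. Append to $X$ an independent symmetric uniform coordinate, use the matrices $\operatorname{diag}(\Sigma_i,\sigma)$, and let $\sigma\to\infty$ in the last diagonal entry.

4. The inequality in (P3) is log-concavity in the sense of Griffiths; see Raufi (2013). It was suggested by the positivity theorem of Berndtsson (2009) for weighted spaces of holomorphic functions. Our proof uses $L^2$ duality, as in Cordero-Erausquin, Fradelizi and Maurey (2004), and a weighted Bochner formula of the kind used by Xia and Xiong (2024). The additional device is to estimate integrals with weight $x^2$, where $x$ is linear, by solving a Neumann problem with weight $x$. The cross terms then cancel.

We now give the proofs. By a linear transformation of $X$, the local assertions need only be proved at $\Sigma=I$ and $s=0$. Put $A=-H/2$, so that $y^Te^{-sH}y=|e^{sA}y|^2$.

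We use Theorem 4 of Cordero-Erausquin and Rotem (2023) in the following form. Let $w\ge0$ be nonincreasing and $C^1$ on $[0,\infty)$, let $f_1$ be even, log-concave and integrable, and let $\chi$ be odd and $C^1$ with bounded gradient. Then

$$\int-2w'(|y|^2)\chi^2f_1\,dy\le\int w(|y|^2)|\nabla\chi|^2f_1\,dy.\tag{3.2}$$

Their statement has $w>0$. The general case follows by adding a constant to $w$ and letting it tend to zero.

On the ball $\mathscr B=\{|y|^2<s^*\}$ define

$$W=-\log u,\qquad\omega=-2u'/u,\qquad\tau=g/u,$$

each evaluated at $|y|^2$. Let $\omega_0=\omega(0)>0$. Then

$$\nabla W=\omega y,\qquad\nabla^2W\ge\omega I\ge\omega_0I,\qquad\nabla\tau=-(1-\omega\tau)y,\qquad\omega\tau\le1.$$

The inequalities follow from log-concavity of $u$. For the last one, integrate $u(|y|^2+r)\le u(|y|^2)e^{-\omega r/2}$ over $r>0$.

Let $\Omega$ be a bounded convex domain with smooth boundary and closure in $\mathscr B$, and let $U$ be smooth and convex on $\overline\Omega$. Functions and vector fields below are smooth on $\overline\Omega$. Put

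$$\langle\phi\rangle=\int_\Omega\phi\,e^{-W-U}dy,\qquad\delta\zeta=-\operatorname{div}\zeta+\nabla(W+U)\cdot\zeta,\qquad Q(\zeta)=\sum_{i,j}\partial_i\zeta_j\,\partial_j\zeta_i.$$

Call $\zeta$ *tangential* if its normal component vanishes on $\partial\Omega$. In that case $\langle\phi\,\delta\zeta\rangle=\langle\zeta\cdot\nabla\phi\rangle$. If $\beta>0$ on $\overline\Omega$ and $\langle\phi\rangle=0$, the classical Neumann problem provides a unique tangential gradient field $\eta$ with $\delta(\beta\eta)=\phi$.

**Lemma 3.3.** *Let $\zeta$ be tangential. Then*

$$\langle(\delta\zeta)^2\rangle\ge\langle Q(\zeta)+\zeta^T\nabla^2W\zeta\rangle.\tag{3.3}$$

*If $\delta(\tau\zeta)=\phi-b\tau$, where $b=\langle\phi\rangle/\langle\tau\rangle$, then*

$$\langle\omega\phi^2\rangle\le\langle2\zeta\cdot\nabla\phi-|\zeta|^2-\tau Q(\zeta)\rangle+b^2\langle\tau\rangle.\tag{3.4}$$

**Proof.** For smooth $V$, let $\delta_V\zeta=-\operatorname{div}\zeta+\nabla V\cdot\zeta$, and let $Z=(\zeta\cdot\nabla)\zeta$. Direct differentiation gives

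$$\zeta\cdot\nabla(\delta_V\zeta)=\delta_VZ+Q(\zeta)+\zeta^T\nabla^2V\zeta.$$

Let $n$ be the outer normal. Differentiating $n\cdot\zeta=0$ along $\zeta$ gives $-n\cdot Z=\zeta^T(Dn)\zeta\ge0$ on the convex boundary. Hence, for $\beta\ge0$,

$$\int_\Omega\beta\,\zeta\cdot\nabla(\delta_V\zeta)e^{-V}\ge\int_\Omega\{\nabla\beta\cdot Z+\beta Q(\zeta)+\beta\,\zeta^T\nabla^2V\zeta\}e^{-V}.$$

The choice $V=W+U$, $\beta=1$ proves (3.3).

For (3.4), put $r=y\cdot\zeta$ and $d=\delta_U\zeta+b$. Then

$$\phi=\tau d+r,\qquad\delta\zeta=d-b+\omega r,\qquad y\cdot Z=\zeta\cdot\nabla r-|\zeta|^2.$$

Choose $V=U$ and $\beta=g(|y|^2)$, so that $\nabla\beta=-u(|y|^2)y$. This gives $\langle\zeta\cdot(\tau\nabla d+\nabla r)\rangle\ge\langle|\zeta|^2+\tau Q(\zeta)\rangle$, that is,

$$\langle\zeta\cdot\nabla\phi\rangle\ge\langle|\zeta|^2+\tau Q(\zeta)-(1-\omega\tau)rd\rangle.$$

Integration by parts also gives $\langle\zeta\cdot\nabla\phi\rangle=\langle\phi(d+\omega r)\rangle-b^2\langle\tau\rangle$. Add the two relations and use

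$$\phi(d+\omega r)-(1-\omega\tau)rd=\omega\phi^2+\tau(1-\omega\tau)d^2\ge\omega\phi^2.\qquad∎$$

Fix a unit vector $e$, and write $x=e\cdot y$ and $\eta_e=e\cdot\eta$. For a gradient field $\eta$,

$$Q(x\eta)=x^2\sum_j|\nabla\eta_j|^2+2x\,\eta\cdot\nabla\eta_e+\eta_e^2.\tag{3.5}$$

**Lemma 3.4.** *If $x>0$ on $\overline\Omega$, then for every $\chi$,*

$$\langle\omega x^2\chi^2\rangle\le\langle x^2|\nabla\chi|^2\rangle+2\langle x\chi\rangle^2/\langle\tau\rangle.$$

**Proof.** Let $b=\langle x\chi\rangle/\langle\tau\rangle$, and let $\eta$ be the tangential gradient field with $\delta(\tau x\eta)=x\chi-b\tau$. By (3.5) and integration by parts,

$$\langle\tau Q(x\eta)\rangle\ge\langle2\eta_e(x\chi-b\tau)+\tau\eta_e^2\rangle.$$

Apply (3.4) with $\zeta=x\eta$ and $\phi=x\chi$. The terms $2\eta_ex\chi$ cancel, leaving

$$\langle\omega x^2\chi^2\rangle\le\langle x^2(2\eta\cdot\nabla\chi-|\eta|^2)\rangle+\langle\tau(2b\eta_e-\eta_e^2)\rangle+b^2\langle\tau\rangle.$$

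Completing both squares proves the lemma. ∎

To return to $f$, let $\mathscr O$ be the interior of $\mathscr B\cap\{f>0\}$. Exhaust $\mathscr O$, or $\mathscr O\cap\{x>0\}$, by smooth convex domains $\Omega_j$ with compact closure in that set. By mollification choose smooth convex $U_j$ with $|U_j+\log f|\le1/j$ on $\overline\Omega_j$. When exhausting $\mathscr O$, take $\Omega_j$ symmetric and $U_j$ even. If $\phi\,u(|y|^2)$ has polynomial growth, dominated convergence shows that $\langle\phi\rangle$ tends to the integral of $\phi\,u(|y|^2)f$ over the exhausted set.

**Proof of Proposition 3.1.** We first show that for $w=g$ and for $w=u$,

$$E\{-2w'(|X|^2)(e\cdot X)^2\}<E\{w(|X|^2)\}.\tag{3.6}$$

Write $f=\int_0^{f(0)}1_{K_a}\,da$ with $K_a=\{f>a\}$, and apply (3.2) with $f_1=1_{K_a}$ and $\chi=x$. By condition 3, for $a$ near $f(0)$ the set $K_a$ lies in a ball $\{|y|^2\le s_1\}$ with $s_1<s^*$. For these $a$, (3.2) also applies to a weight which equals $w-w(s_1)/2$ on $[0,s_1]$. Since $K_a$ has positive volume, the inequality for $w$ is then strict. Integration over $a$ gives (3.6).

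For $w=g$, (3.6) says that $M(I)<\theta(I)I$. For $w=u$, it says that $\Theta(\cdot,I)$ has negative definite Hessian at $0$. This function is the convolution of $f$ with $g(|y|^2)$. The latter is log-concave, because $g$ is nonincreasing and $\omega\tau\le1$. Thus (P1) follows from Prékopa (1973).

For (P2), put $q=y^TAy$ and $\theta_s=E\{g(|e^{sA}X|^2)\}$. Exhaust $\mathscr O$. Then

$$\langle\tau\rangle\to\theta_0,\qquad\langle q\rangle\to-\theta_0',\qquad\langle\omega q^2-2|Ay|^2\rangle\to\theta_0''.$$

Let $\zeta$ be the tangential gradient field with $\delta(\tau\zeta)=q-b\tau$, where $b=\langle q\rangle/\langle\tau\rangle$. By uniqueness $\zeta$ is odd. Applying (3.2) to its components, with $w=g$ and $f_1=e^{-U}1_\Omega$, gives $\langle|\zeta|^2\rangle\le\langle\tau Q(\zeta)\rangle$. So (3.4) yields

$$\langle\omega q^2-2|Ay|^2\rangle-\langle q\rangle^2/\langle\tau\rangle\le-2\langle|\zeta-Ay|^2\rangle.$$

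Hence $(\log\theta_s)''\le0$ at $s=0$.

Suppose equality holds. Then $\langle|\zeta-Ay|^2\rangle\to0$. Test the equation for $\zeta$ against $\chi/g(|y|^2)$, where $\chi\in C_c^\infty(\mathscr B)$, and pass to the limit. With $b_\infty=-\theta_0'/\theta_0$, this gives

$$\int(Ay\cdot\nabla\chi+b_\infty\chi)f\,dy=0.\tag{3.7}$$

If $s^*=\infty$, a cutoff argument extends (3.7) to polynomials. The choice $\chi=1$ gives $b_\infty=0$, and $\chi=q$ then gives $E|AX|^2=0$. This contradicts $A\ne0$.

If $s^*<\infty$, we use that $f$ is Lipschitz near $0$. There (3.7) reads $Ay\cdot\nabla f=(b_\infty-\operatorname{tr}A)f$ almost everywhere. So $f(e^{sA}y)=e^{(b_\infty-\operatorname{tr}A)s}f(y)$ for all small $s$ and $y$. Taking $y=0$ shows that $b_\infty=\operatorname{tr}A$. Then $f$ is constant near $0$ along any eigenvector of $A$ with nonzero eigenvalue, contrary to condition 3. ∎

**Proof of Theorem 3.2.** (a) Put

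$$h=\nabla W\cdot Ay,\qquad B=\nabla^2W+\omega I\ge2\omega_0I.$$

Then $\nabla h=BAy$, and the first two derivatives of $W(e^{sA}y)$ at $s=0$ are $h$ and $(Ay)^TBAy$.

Let $x>0$ on $\overline\Omega$, and define

$$C=\langle yy^T\rangle,\qquad N=\langle hyy^T\rangle,\qquad J=\langle x^2\{h^2-(Ay)^TBAy\}\rangle-e^TNC^{-1}Ne.$$

All these integrands are even. As $\Omega$ exhausts $\mathscr O\cap\{x>0\}$, the symmetry of $f$ therefore gives

$$C\to\tfrac12M_0,\qquad\langle\tau\rangle\to\tfrac12\theta(I),\qquad J\to\tfrac12e^T(M_0''-M_0'M_0^{-1}M_0')e.\tag{3.8}$$

For a constant $a$, put

$$G=h+a,\qquad m=\tfrac12\langle xGy\rangle,\qquad\lambda(y)=y^TC^{-1}m,\qquad\phi=xG-\lambda.$$

Thus $\lambda$ is *one half* of the orthogonal projection of $xG$ on the linear functions. Increasing $a$ by $1$ adds $x/2$ to $\phi$, so we may choose $a$ to make $\langle\phi\rangle=0$. We have $\langle\phi y\rangle=m$ and $\langle\lambda^2\rangle=m^TC^{-1}m$. The distance from $xG$ to the linear functions does not depend on $a$, so

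$$J=\langle x^2G^2\rangle-4\langle\lambda^2\rangle-\langle x^2(Ay)^TBAy\rangle.\tag{3.9}$$

Let $\xi$ be the tangential gradient field with $\delta(x\xi)=\phi$. Integration by parts gives

$$\langle x\xi\rangle=m,\qquad\langle\phi\,xG\rangle=\langle x^2\xi^TBAy+\xi_exG\rangle.$$

Now use (3.3) and (3.5), and apply Lemma 3.4 to each component of $\xi$:

$$\begin{aligned}\langle\phi^2\rangle&\ge\Big\langle x^2\sum_j|\nabla\xi_j|^2+2\phi\xi_e+\xi_e^2+x^2\xi^T\nabla^2W\xi\Big\rangle\\&\ge\langle x^2\xi^TB\xi+2\phi\xi_e+\xi_e^2\rangle-2|m|^2/\langle\tau\rangle.\end{aligned}$$

Since $x^2G^2-\lambda^2=2\phi\,xG-\phi^2$, it follows that

$$\langle x^2G^2\rangle-\langle\lambda^2\rangle\le\langle x^2(2\xi^TBAy-\xi^TB\xi)\rangle+\langle2\lambda\xi_e-\xi_e^2\rangle+2|m|^2/\langle\tau\rangle.$$

The middle term is at most $\langle\lambda^2\rangle$. Substitution in (3.9) gives

$$J\le-\langle x^2(\xi-Ay)^TB(\xi-Ay)\rangle-2m^T(C^{-1}-I/\langle\tau\rangle)m.$$

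Also $\langle x(\xi-Ay)\rangle=m-ACe$, so by the Cauchy–Schwarz inequality,

$$J\le-2\omega_0|m-ACe|^2/\langle1\rangle-2m^T(C^{-1}-I/\langle\tau\rangle)m.\tag{3.10}$$

The field $\xi$ no longer appears. The constant $a$ and the vector $m$ converge along the exhaustion, since $C$, $N$, $\langle xh\rangle$ and $\langle y\rangle$ converge and $\langle x\rangle$ has a positive limit. By (3.8) and Proposition 3.1, the limit of $C^{-1}-I/\langle\tau\rangle$ is positive definite. Hence the limit of $J$ is at most zero. It can vanish only if $m\to0$ and $AM_0e=0$, which is impossible for nonsingular $A$. As $e$ was arbitrary, (P3) follows.

(b) Approximate $-\log u$ from below by nondecreasing Lipschitz convex functions, mollify, and add a small positive multiple of the argument. This expresses $u$ as a bounded almost everywhere limit of positive weights satisfying condition 2. Constant factors in $u$ do not affect (3.1). By dominated convergence we may therefore assume that (a) applies.

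The rest is a maximum principle of the type found in Coifman and Semmes (1993). Let $M_s=M(\Sigma_0\#_s\Sigma_1)$ and $Y_s=e^{\alpha s(1-s)}M_s$, where $\alpha>0$. By (a), $Y''<Y'Y^{-1}Y'$. Let $\gamma>0$ be the largest constant for which $\Gamma_s=\gamma(M_0\#_sM_1)$ satisfies $\Gamma_s\le Y_s$ on $[0,1]$. Note that $\Gamma''=\Gamma'\Gamma^{-1}\Gamma'$.

Suppose $\gamma<1$. Then $P=Y-\Gamma\ge0$ has a null vector $v\ne0$ at some $s_0\in(0,1)$. At that point put $z=Y^{-1}Y'v$. The function $(v-rz/2)^TP_{s_0+r}(v-rz/2)$ has a minimum at $r=0$, so

$$v^TP''v-2z^TP'v+\tfrac12z^TPz\ge0.\tag{3.11}$$

However,

$$v^TY''v<z^TYz,\qquad v^T\Gamma''v\ge2z^T\Gamma'v-z^T\Gamma z,\qquad P'v=Yz-\Gamma'v.$$

So the left side of (3.11) is less than $-\frac12z^TPz\le0$, a contradiction. Thus $\gamma\ge1$, and letting $\alpha\to0$ gives (3.1). ∎

## 4. Finite samples

Let $L_n$ be (1.1) at the empirical distribution $F_n$ of the first $n$ terms of an i.i.d. sequence from $F$, and let $E_n$ denote expectation under $F_n$. Kent and Tyler (2001) noted that a count of nondegenerate critical points passes to $L_n$ on compact sets. Here the compactness restriction can be removed.

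**Corollary 4.1.** *Assume conditions 1–3 and fix $c\ne c_0$. Almost surely, for all large $n$, the function $L_n$ has no critical point if $c<c_0$ and exactly two if $c>c_0$. These two are a local minimum and a saddlepoint, and they converge to the critical points of $L$.*

**Proof.** At a critical point of $L_n$, the vector $\mu$ is the weighted mean, so

$$\Sigma\le cE_n\{u(S)XX^T\}\le cu(0)E_n(XX^T).$$

Thus $\Sigma$ is eventually bounded above by a fixed matrix.

Equation (1.2) also gives $cE_n\{Su(S)\}=p$. The function $su(s)$ is bounded and tends to zero at infinity. Hence there are constants $s_1,\beta>0$ such that $F_n(S\le s_1)\ge2\beta$ at every critical point. By the Glivenko–Cantelli theorem for ellipsoids, eventually $F(S\le s_1)\ge\beta$ at every critical point.

As $f$ is bounded, this bounds $\det\Sigma$ away from zero. The ellipsoid $\{S\le s_1\}$ has bounded diameter and meets a fixed ball of probability greater than $1-\beta$, so $\mu$ is bounded too. All critical points therefore eventually lie in a fixed compact set, which we enlarge to contain those of $L$ in its interior.

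On this set the first two derivatives of $L_n$ converge uniformly to those of $L$, almost surely. The result follows from the nonsingularity in Theorem 2.1 and the inverse function theorem. ∎
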